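\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assum}{Assumption}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defn}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\title{Exact optimal gain for rejecting matched Newton-series disturbances of order $1/2$ in input-delayed discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies perfect rejection of unknown matched disturbances in discrete-time linear plants with a known input delay. The plant is stabilizable and detectable and has no zero at $1$. Truncated Newton series handle polynomials of a degree fixed in advance. We treat instead the class $\cW_\tau$ defined by $\sum_m (m!\|\Delta^m w(0)\|/\tau^m)^2<\infty$, which contains all polynomials and all entire functions of order $1/2$ and type below $2\sqrt\tau$. We determine the least nominal $l_2$ gain compatible with rejecting $\cW_\tau$, over all causal controllers. It equals the value of a convex $H^\infty$ problem in which the sensitivity must contain the factor $\exp(-\tau(1+z)/(1-z))$, where $z$ is the unit delay. Linear time-varying controllers approach this value, while linear controllers that are time-invariant or finite-dimensional cannot reject the class. No single finite gain serves all $\tau$. Under time-varying uncertainties, any robustly exponentially stabilizing finite-dimensional linear time-invariant design that rejects constants can be modified to reject $\cW_\tau$ for small $\tau$, at the same uncertainty level. The controllers have unbounded memory, and convergence is in the $l_2$ sense.
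\end{abstract}

\section{Introduction}

An input delay forces a controller to act on a state that it cannot yet see. The classical remedy is to feed back a prediction of that state \citep{Smith,Manitius,Artstein}. When an unknown disturbance enters the plant, the prediction depends on future values of the disturbance, and these must be extrapolated from the past.

\citet{Lechappe} corrected the prediction with its own past error, and \citet{Wu} developed this idea in discrete time. \citet{Sanz}, \citet{Castillo} and \citet{Zhao} used estimates of the disturbance and of finitely many derivatives. \citet{Hu} used Lagrange interpolation. The work closest to ours is \citet{Lima}, which combines an extended observer with a Newton series truncated at order $r$. Its Proposition 9 and Theorem 10 give perfect attenuation, for the nominal plant, of polynomial disturbances of degree at most $r$. Its Theorem 12 gives a sufficient condition for robust stability with an $l_2$ gain bound.

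The cost of regulation for a finite-dimensional signal model was studied by \citet{Cevik} and \citet{Abedor}. \citet{Cichella} give a recent design for polynomials of prescribed degree. Regulators for infinite-dimensional exosystems \citep{Paunonen} and predictors for signals with decaying spectrum \citep{Dokuchaev} are also known. In approximation theory, \citet{Demanet} extrapolate stably with polynomials whose degree is limited by the square root of the number of samples. The same square-root scale appears below. To our knowledge, these works do not determine which untruncated Newton series one feedback loop can reject, or at what cost.

In this work we answer this question for a scale of classes $\cW_\tau$, under Assumption~\ref{as:plant} below. The advances over \citet{Lima} are the following.
i) One linear controller rejects polynomials of every degree, together with signals such as $\cosh(a\sqrt k)$, $0<a<2\sqrt\tau$, that outgrow all polynomials.
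ii) For any nominal performance channel, we characterize exactly the best gain compatible with this property, over all causal controllers, including nonlinear ones (Theorem~\ref{th:main}). This is the main result. It has a closed form for single-input plants with measured state and no poles on the unit circle. It also shows that the scale $\cW_\tau$ is the limit for a finite gain (Corollary~\ref{cor:formula}).
iii) For small $\tau$, rejection holds under time-varying uncertainties at every level tolerated by a linear time-invariant (LTI) design that rejects constants (Theorem~\ref{th:robust}).

The main tool is a time-varying filter obtained by writing the classical Faber transform of an interval \citep{Suetin} in the Laguerre basis. We also use the parametrization of \citet{Youla} and the distance formula of \citet{Arveson}. The reduction from nonlinear time-varying controllers to time-invariant ones follows ideas of \citet{Khargonekar} and the averaging argument of \citet{Shamma}.

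\textbf{Notation.} Signals are real sequences indexed by $k\ge0$. We write $\Delta f(k)=f(k+1)-f(k)$ and $\|f\|_{[k]}^2=\sum_{j=0}^k\|f(j)\|^2$. The symbol $z$ denotes the unit \emph{delay}: $(zf)(k)=f(k-1)$ and $(zf)(0)=0$. We set $\nabla=1-z$, and $P_k$ is truncation to the times $0,\dots,k$. A causal linear operator is a block lower triangular matrix $Y(k,j)$. It is \emph{$d$-causal} if $Y(k,j)=0$ for $k-j<d$, and \emph{stable} if its induced $l_2$ norm $\|Y\|$ is finite. Stable LTI operators are identified with elements of $H^\infty$ of the unit disc having real Taylor coefficients. Scalar operators act componentwise. The letter $c$ denotes constants that may change from line to line.

\section{Problem formulation}

\subsection{General view}

Consider the plant
\begin{equation}\label{eq:plant}
\begin{cases}
x(k+1)=A_\Omega(k)x(k)+B_\Omega(k)e(k)+p(k),\\
e(k)=u(k-d)+w(k),\\
y(k)=Cx(k)+D_ww(k)+n(k),
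\end{cases}
\end{equation}
with state $x(k)\in\reals^{n_p}$, control and disturbance $u(k),w(k)\in\reals^q$, measured output $y(k)$, and known delay $d\ge1$. The uncertainty is given by
\[
[A_\Omega(k)\ \ B_\Omega(k)]=[A\ \ B]+\lambda E\Omega(k)[F_A\ \ F_B],\qquad \Omega(k)^\T\Omega(k)\preceq I.
\]
This is the model of \citet{Lima}, with a state noise $p$ and a sensor noise $n$ added to express internal stability. We put
\[
\nu=(w,p,n),\qquad \zeta=(x,e),\qquad \iota w=(w,0,0).
\]
Initial conditions are taken to be zero. Nonzero values of $x(0)$ and $u(-d),\dots,u(-1)$ act as a finitely supported addition to $\nu$, so they do not affect the convergence statements.

\begin{assum}\label{as:plant}
The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is detectable, and
\[
\operatorname{rank}\begin{bmatrix}A-I&B\\ C&D_w\end{bmatrix}=n_p+q .
\]
\end{assum}

This assumption is in force throughout. The plant may be unstable and nonminimum phase.

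Every sequence equals its Newton series, $w(k)=\sum_m\binom km\Delta^mw(0)$. For $\tau>0$, let $\cW_\tau$ be the Hilbert space of sequences with
\begin{equation}\label{eq:class}
\|w\|_\tau^2=\sum_{m=0}^\infty\Big(\frac{m!\,\|\Delta^mw(0)\|}{\tau^m}\Big)^2<\infty .
\end{equation}
These spaces increase with $\tau$, and each contains all polynomials.

The space $\cW_\tau$ also contains the samples of any entire function with $\|w^{(j)}(0)\|\le c\sigma^j/j!$ for some $\sigma<\tau$. Indeed, $\Delta^mw(0)$ is an average of $w^{(m)}$ over the interval $[0,m]$, and there
\[
\|w^{(m)}(t)\|\le c\sum_{i\ge0}\frac{\sigma^{m+i}m^i}{(m+i)!\,i!}\le c\,\ee^{\sigma}\frac{\sigma^m}{m!}.
\]
By the coefficient formulas for order and type, this covers all entire functions of order below $1/2$, and those of order $1/2$ and type below $2\sqrt\tau$. Examples are $k^j\cos(a\sqrt k)$ and $k^j\cosh(a\sqrt k)$, with $j\ge 0$ an integer and $0<a<2\sqrt\tau$.

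Fix constant matrices $G$ and $F$ that select a performance input and a performance output.

\begin{defn}\label{def:reject}
Let $\lambda=0$. A causal controller $u(k)=\mathcal K_k(y(0),\dots,y(k))$ \emph{rejects $\cW_\tau$ with gain $\gamma$} if there are a constant $\kappa$ and finite numbers $\beta(w_0)$, $w_0\in\cW_\tau$, such that every input $\nu=\iota w_0+Gv+v'$ gives, for all $k$,
\begin{subequations}
\begin{align}
\|\zeta\|_{[k]}&\le\kappa\|v\|_{[k]}+\kappa\|v'\|_{[k]}+\beta(w_0),\label{eq:stab}\\
\|F\zeta\|_{[k]}&\le\gamma\|v\|_{[k]}+\kappa\|v'\|_{[k]}+\beta(w_0).\label{eq:perf}
\end{align}
\end{subequations}
The infimum of such $\gamma$ over all causal controllers is denoted by $\gamma^\star(\tau)$.
\end{defn}

This is finite-gain stability with a bias that may depend arbitrarily on $w_0$. For $v=v'=0$ it gives $x,e\in l_2$, and hence perfect attenuation, $x(k)\to0$. The maps $\mathcal K_k$ need not be linear or continuous.

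\section{Prediction scheme}

We first write all controllers in observer-predictor form. We then introduce the filter that replaces truncation of the Newton series.

\subsection{State observer and reduction}

Choose $K$ and $L$ such that $A+BK$ and $A-LC$ are Schur. With $\hat x(0)=0$, set
\begin{equation}\label{eq:controller}
\begin{cases}
\hat x(k+1)=A\hat x(k)+Bu(k-d)+L\rho(k),\qquad \rho(k)=y(k)-C\hat x(k),\\
u(k)=K\big(A^d\hat x(k)+\sum_{j=1}^dA^{j-1}Bu(k-j)\big)+\xi(k).
\end{cases}
\end{equation}
Since $y=\rho+C\hat x$, induction on $k$ shows that every causal controller has this form, with $\xi$ a causal function of $\rho$.

Let $\lambda=0$, $\tilde x=x-\hat x$ and $\chi=e-Kx$. Iterating the observer over $d$ steps gives the second line of
\begin{align*}
\tilde x(k+1)&=(A-LC)\tilde x(k)+(B-LD_w)w(k)+p(k)-Ln(k),& \rho&=C\tilde x+D_ww+n,\\
\chi&=w-K\tilde x-K\textstyle\sum_{j=1}^dA^{j-1}Lz^j\rho+z^d\xi,\\
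x(k+1)&=(A+BK)x(k)+B\chi(k)+p(k),& e&=Kx+\chi .
\end{align*}
Let $M$ be the map $\chi\mapsto\zeta$ defined by the last line with $p=0$. Then
\begin{equation}\label{eq:youla}
\zeta=T_1\nu+Mz^d\xi,\qquad \rho=T_2\nu,\qquad T_1\iota=MX,\qquad N:=T_2\iota,
\end{equation}
where $T_1,T_2,M,X,N$ are stable and rational. With $\iota_\rho n=(0,Ln,n)$, we have
\begin{equation}\label{eq:inverses}
[-K\ \ I]M=I,\qquad T_2\iota_\rho=I .
\end{equation}

Moreover, $N(1)$ has full column rank. To see this, let $N(1)a=0$ and let $\tilde x$ be the equilibrium for $w\equiv a$. Then $C\tilde x+D_wa=0$ and $(A-I)\tilde x+Ba=0$, so $a=0$ by Assumption~\ref{as:plant}.

Linear controllers correspond to $z^d\xi=R\rho$ with $R$ $d$-causal. For them,
\begin{equation}\label{eq:TR}
\zeta=\cT_R\nu,\qquad \cT_R=T_1+MRT_2,\qquad \cT_R\iota=MS_R,\qquad S_R=X+RN .
\end{equation}
We call $S_R$ the sensitivity. By \eqref{eq:inverses}, $\cT_R$ is stable if and only if $R$ is stable.

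\subsection{A filter for the untruncated Newton series}

Define the inner function
\begin{equation}\label{eq:theta}
\theta_\tau(z)=\exp\Big(-\tau\frac{1+z}{1-z}\Big).
\end{equation}
Define also a time-varying operator $\Theta_\tau$ through its action on Newton coefficients:
\begin{equation}\label{eq:Theta}
(\Theta_\tau w)(k)=\ee^{-\tau}\sum_{m=0}^k\binom km\sum_{j=0}^m\binom{2m}{m-j}\frac{j!}{m!}(-\tau)^{m-j}\Delta^jw(0).
\end{equation}
It is causal because $\Delta^jw(0)$ depends only on $w(0),\dots,w(j)$.

\begin{lem}\label{lem:filter}
For every $\tau>0$, the following statements hold.
\begin{enumerate}
\item $\nabla\Theta_\tau$ maps $\cW_\tau$ boundedly into $l_2$.
\item $\mathcal C=\nabla(\Theta_\tau-\theta_\tau)$ is stable, and $\|(I-P_k)\mathcal C\|\to0$ as $k\to\infty$.
\item $\nabla^{r+1}\Theta_\tau\nabla^{-r}$ is stable for every integer $r\ge0$.
\end{enumerate}
\end{lem}
\begin{proof} The proof is given in Appendix~\ref{app:filter}. \end{proof}

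Thus a filter that removes $\cW_\tau$ can behave like $\nabla\theta_\tau$ at large times. The next lemma shows that the factor $\theta_\tau$ cannot be avoided.

\begin{lem}\label{lem:rows}
Let $S$ be a scalar stable causal operator that maps $\cW_\tau$ boundedly into $l_2$. Put $s_k(z)=\sum_{i=0}^kS(k,k-i)z^i$. Then every weak cluster point of $(s_k)$ in $H^2$ belongs to $\theta_\tau H^2$.
\end{lem}
\begin{proof} The proof is given in Appendix~\ref{app:rows}. \end{proof}

\section{Nominal predictor analysis and design}

In this section we turn the filter into a $d$-step predictor of the disturbance that uses only the residual $\rho$.

\subsection{Theoretical preliminaries}

\begin{defn}\label{def:ann}
A causal linear operator $\Sigma$ is a \emph{$\tau$-annihilator} if it maps $\cW_\tau$ boundedly into $l_2$ and $\Sigma\nabla^{-r}$ is stable for every integer $r\ge0$.
\end{defn}

Sums of $\tau$-annihilators are $\tau$-annihilators. So is $Y\Sigma$ when $Y$ is stable and causal and $\Sigma$ is a $\tau$-annihilator, and so is any causal matrix with finitely many nonzero entries. A $\tau$-annihilator is also a $\tau'$-annihilator for $\tau'\le\tau$.

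Let $\mathcal I$ be the set of $Y\in H^\infty$ such that $Y(z)\to0$ as $z\to1$ within the disc.

\begin{lem}\label{lem:approx}
For every $Y\in\mathcal I$ and $\epsilon>0$, there is a $\tau$-annihilator $\Sigma$ with $\|\Sigma-Y\theta_\tau\|<\epsilon$.
\end{lem}
\begin{proof}
For $\eta>0$, let $\phi_\eta(z)=\exp(-\eta(1-z)^{-1/2})$. In the disc, $|\phi_\eta(z)|\le\exp(-\eta/\sqrt{2|1-z|})$. Hence $\phi_\eta\nabla^{-r}\in H^\infty$ for all $r$. Items 1 and 3 of Lemma~\ref{lem:filter} then show that $\phi_\eta\Theta_\tau$ is a $\tau$-annihilator. Therefore, so is
\[
\Sigma=Y\phi_\eta\Theta_\tau-Y(\phi_\eta\nabla^{-1})P_k\mathcal C
=Y\phi_\eta\theta_\tau+Y(\phi_\eta\nabla^{-1})(I-P_k)\mathcal C .
\]
We have $|\phi_\eta|\le1$, and $\phi_\eta\to1$ uniformly away from $z=1$ as $\eta\to0$. Since $Y\in\mathcal I$, we can fix $\eta$ with $\|Y\phi_\eta-Y\|<\epsilon/2$. By item 2, the last term has norm below $\epsilon/2$ for large $k$.
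\end{proof}

We will also need the distance formula in the following finite-dimensional form. It is obtained by applying that formula to the nest formed by the subspaces $\cN_j\oplus\cR_j$.

\begin{lem}[\citealp{Arveson}]\label{lem:arveson}
Let $\mathsf T:\mathcal X\to\mathcal Y$ be a linear map between Euclidean spaces. Let $\cN_j\subseteq\mathcal X$ and $\cR_j\subseteq\mathcal Y$ be finite decreasing chains of subspaces. Suppose that $\operatorname{dist}(\mathsf Ta,\cR_j)\le\|a\|$ for all $j$ and all $a\in\cN_j$. Then there is a linear map $\mathsf Y$ with $\mathsf Y\cN_j\subseteq\cR_j$ for all $j$ and $\|\mathsf T+\mathsf Y\|\le1$.
\end{lem}

\subsection{Nominal observer-predictor design}

\begin{prop}\label{prop:predictor}
For every $\tau>0$, there is a stable $d$-causal operator $\Psi$ such that $I-\Psi N$ is a $\tau$-annihilator.
\end{prop}
\begin{proof}
Choose a constant matrix $N_1$ with $N_1N(1)=I$, and let $b=z^d\det(N_1N)$. This rational function has finitely many zeros in the closed disc, and $b(1)=1$. The function $\nabla\theta_\tau$ is analytic and nonzero on $\mathbb C\setminus\{1\}$. Hermite interpolation therefore gives a real polynomial $U$ such that $1-U\nabla\theta_\tau$ vanishes at those zeros, counting multiplicities. Consequently,
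\begin{equation}\label{eq:bezout}
V=z^d\,\frac{1-U\nabla\theta_\tau}{b}\operatorname{adj}(N_1N)N_1\in z^dH^\infty,\qquad VN=(1-U\nabla\theta_\tau)I .
\end{equation}
By Lemma~\ref{lem:approx}, there is a $\tau$-annihilator $\Sigma_0$ with $\|\Sigma_0-U\nabla\theta_\tau I\|<1$. Then $\Lambda=VN+\Sigma_0$ satisfies $\|\Lambda-I\|<1$, so it has a stable causal inverse. The operator $\Psi=\Lambda^{-1}V$ is stable and $d$-causal, and $I-\Psi N=\Lambda^{-1}\Sigma_0$.
\end{proof}

The predictor converts approximate annihilation into exact annihilation.

\begin{lem}\label{lem:correct}
Let $\Psi$ be as in Proposition~\ref{prop:predictor}, let $R$ be stable and $d$-causal, and let $\Sigma$ be a $\tau$-annihilator. Put $R'=R-(S_R-\Sigma)\Psi$. Then $R'$ is stable and $d$-causal, $S_{R'}$ is a $\tau$-annihilator, and
\[
\|R'-R\|\le\|\Psi\|\,\|S_R-\Sigma\| .
\]
\end{lem}
\begin{proof}
By \eqref{eq:TR}, $S_{R'}=\Sigma+(S_R-\Sigma)(I-\Psi N)$. The other claims follow from the definition of $R'$.
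\end{proof}

\subsection{Discussion}

Let $\lambda=0$ and $p=n=0$, so that $\rho=Nw$. The value $\hat w(k+d)=(\Psi\rho)(k+d)$ is available at time $k$. Proposition~\ref{prop:predictor} says that $w-\hat w\in l_2$ for every $w\in\cW_\tau$.

Likewise, if $S_R$ is a $\tau$-annihilator, then
\begin{equation}\label{eq:bounds}
\|\zeta\|_{l_2}\le c\|w\|_\tau,\qquad\qquad \|\zeta\|_{[k]}\le c_r\|\nabla^{r+1}w\|_{[k]}\quad\text{for all }r,k\ge0 .
\end{equation}
Under the hypothesis $\|\Delta^{r+1}w(k)\|\le\delta$ of \citet{Lima}, the second bound is at most $c_r\delta\sqrt{k+1}$ plus a constant. One controller now has this property for every $r$. The same bound gives perfect attenuation of $\log(k+1)$ and of $k^\alpha$ for all real $\alpha>0$, since sufficiently high differences of these signals lie in $l_2$.

\section{Disturbance attenuation and robust design}

We now find the optimal nominal gain and then treat the uncertain plant.

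\subsection{Optimal disturbance rejection}

\begin{teo}\label{th:main}
Let Assumption~\ref{as:plant} hold, with $d\ge1$ and $\lambda=0$. For all $F$, $G$ and $\tau>0$,
\begin{equation}\label{eq:main}
\gamma^\star(\tau)=\inf\big\{\|F\cT_RG\| :\ R\in z^dH^\infty,\ \ S_R\in\theta_\tau H^\infty\big\}<\infty .
\end{equation}
Moreover, for every $\gamma>\gamma^\star(\tau)$, there is a stable $d$-causal operator $R'$ such that $\|F\cT_{R'}G\|<\gamma$ and $S_{R'}$ is a $\tau$-annihilator.
\end{teo}

\begin{proof}
The set in \eqref{eq:main} contains $R=-XV$ by \eqref{eq:bezout}, so the infimum is finite.

\emph{Step 1: construction.} Let $R=z^dQ$ belong to that set. For $\eta>0$, define a self-map $\psi$ of the disc by
\[
s=\frac{1+z}{1-z},\qquad s'=s+\eta\sqrt{1+s},\qquad \psi(z)=\frac{s'-1}{s'+1}.
\]
Both $s$ and $s'$ have positive real part. Hence
\[
|\psi(z)-z|=\frac{2\eta\,|1+s|^{1/2}}{|1+s|\,|1+s'|}\le2\eta,\qquad
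\theta_\tau\circ\psi=\theta_\tau\exp\Big(-\tau\eta\sqrt{2/(1-z)}\Big).
\]
The last exponential lies in $\mathcal I$, so $S_R\circ\psi\in\mathcal I\theta_\tau$.

Put $R_\eta=z^d(Q\circ\psi)$. The functions $z^d,T_1,T_2,M,X,N$ are uniformly continuous on the disc. Thus, as $\eta\to0$,
\[
\|\cT_{R_\eta}-\cT_R\circ\psi\|\to0,\qquad \|S_{R_\eta}-S_R\circ\psi\|\to0 .
\]
Lemmas~\ref{lem:approx} and~\ref{lem:correct} now give operators $R'_\eta$ such that $S_{R'_\eta}$ is a $\tau$-annihilator and $\|R'_\eta-R_\eta\|\to0$. Composition with $\psi$ does not increase the $H^\infty$ norm, so
\[
\limsup_{\eta\to0}\|F\cT_{R'_\eta}G\|\le\|F\cT_RG\| .
\]
By linearity, $R'_\eta$ rejects $\cW_\tau$ with gain $\|F\cT_{R'_\eta}G\|$. This proves ``$\le$'' in \eqref{eq:main}. It also gives the last assertion once ``$\ge$'' is proved.

\emph{Step 2: a locally uniform bias.} Suppose that a causal controller rejects $\cW_\tau$ with gain $\gamma$. Fix $\gamma<\gamma_1<\gamma_2$, and for $\epsilon>0$ define the invertible matrices
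\[
\hat G=(GG^\T+\epsilon^2I)^{1/2},\qquad \hat F=(F^\T F+\epsilon^2I)^{1/2}.
\]
We can write $\hat G\hat v=Gv+v'$ with $v=G^\T\hat G^{-1}\hat v$ and $v'=\epsilon^2\hat G^{-1}\hat v$. These satisfy $\|v\|\le\|\hat v\|$ and $\|v'\|\le\epsilon\|\hat v\|$. Also $\|\hat F\zeta\|\le\|F\zeta\|+\epsilon\|\zeta\|$. Fix $\epsilon$ with $\gamma+\kappa\epsilon(2+\epsilon)\le\gamma_1$. By Definition~\ref{def:reject},
\[
\bar\beta(w)=\sup_{k,\nu}\Big(\|\hat F\zeta\|_{[k]}-\gamma_1\|\hat G^{-1}(\nu-\iota w)\|_{[k]}\Big)
\]
is finite for all $w\in\cW_\tau$. Here $\zeta$ is the response to $\nu$ and does not depend on the argument $w$.

The function $\bar\beta$ is thus a supremum of continuous functions, and its sublevel sets are closed. By Baire's theorem, there are $w_*\in\cW_\tau$ and $\varrho,\beta_*>0$ such that $\bar\beta(w_*+w)\le\beta_*$ whenever $\|w\|_\tau\le\varrho$. Choose $c_*>0$ with
\[
(\gamma_1/\gamma_2)^2+(\beta_*/(\varrho c_*))^2\le1 .
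\]

\emph{Step 3: reduction to a linear controller.} Fix a horizon $k$, and consider signals on the times $0,\dots,k$. Let $\mathcal X$ consist of the pairs $a=(\hat v,w)$, where $w$ is a polynomial of degree at most $k$. Set
\[
\|a\|^2=\gamma_2^2\|\hat v\|_{[k]}^2+c_*^2\|w\|_\tau^2,\qquad \nu_a=\hat G\hat v+\iota w,\qquad \mathsf Ta=\hat FT_1\nu_a .
\]
For $j=0,\dots,k+1$, let
\[
\cN_j=\{a:(T_2\nu_a)(i)=0\text{ for }i<j\},\qquad
\cR_j=\{\hat FMz^d\xi:\xi(i)=0\text{ for }i<j\}.
\]

Take $a\in\cN_j$ and $t>0$ with $t\|w\|_\tau\le\varrho$. The two inputs $\iota w_*\pm t\nu_a$ produce the same $\rho$ before time $j$, and hence the same $\xi$ before time $j$. By \eqref{eq:youla}, the difference of their outputs $\hat F\zeta$ lies in $2t\mathsf Ta+\cR_j$. By Step 2, each output has norm at most $\gamma_1t\|\hat v\|_{[k]}+\beta_*$. Take $t=\varrho/\|w\|_\tau$, or let $t\to\infty$ if $w=0$. The Cauchy--Schwarz inequality then gives
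\[
\operatorname{dist}(\mathsf Ta,\cR_j)\le\gamma_1\|\hat v\|_{[k]}+(\beta_*/\varrho)\|w\|_\tau\le\|a\| .
\]

Let $\mathsf Y$ be given by Lemma~\ref{lem:arveson}, and let $\pi_j$ be the orthogonal projection onto $\cN_j\ominus\cN_{j+1}$. Since $\cN_0=\mathcal X$ and $\cR_{k+1}=\{0\}$, we have $\mathsf Y=\sum_{j=0}^k\mathsf Y\pi_j$. The map $\mathsf Y\pi_j$ vanishes on $\cN_{j+1}$, so it is a linear function of the values of $T_2\nu_a$ up to time $j$. Its range lies in $\cR_j$. Therefore $\mathsf Ya=\hat FMR_kT_2\nu_a$ for a $d$-causal matrix $R_k$, and
\begin{equation}\label{eq:finite}
\|\hat F\cT_{R_k}(\hat G\hat v+\iota w)\|_{[k]}^2\le\gamma_2^2\|\hat v\|_{[k]}^2+c_*^2\|w\|_\tau^2 .
\end{equation}

This holds for all $w\in\cW_\tau$. Indeed, truncating the Newton series at degree $k$ preserves $w(0),\dots,w(k)$ and does not increase $\|w\|_\tau$. By causality, the same $R_k$ also satisfies the inequality on every shorter horizon.

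By \eqref{eq:inverses}, $R_k=[-K\ \ I](\cT_{R_k}-T_1)\iota_\rho$ on the horizon. Hence the norms of the $R_k$ are bounded independently of $k$. A subsequence converges entrywise to a stable $d$-causal $R$ that satisfies \eqref{eq:finite} on every horizon. In particular,
\[
\|F\cT_RG\|\le\|\hat F\cT_R\hat G\|\le\gamma_2,
\]
and $S_R=[-K\ \ I]\cT_R\iota$ maps $\cW_\tau$ boundedly into $l_2$.

\emph{Step 4: averaging.} Put $Y^{(k)}(i,j)=Y(i+k,j+k)$. On causal operators, the map $Y\mapsto Y^{(k)}$ is multiplicative, fixes LTI operators, and does not increase norms. A subsequence of the averages $\frac1m\sum_{k<m}R^{(k)}$ converges entrywise. Its limit $\bar R$ is stable, $d$-causal and constant along diagonals, so $\bar R\in z^dH^\infty$. Since $\cT_R$ is affine in $R$, we have $\|F\cT_{\bar R}G\|\le\gamma_2$.

Take a scalar component $S$ of $S_R$, and define $s_k$ as in Lemma~\ref{lem:rows}. This sequence is bounded in $H^2$. The corresponding component of $S_{\bar R}$ is the weak limit of $\frac1m\sum_{k<m}s_k$ along the chosen subsequence. By Lemma~\ref{lem:rows}, $\langle s_k,\varphi\rangle\to0$ for every $\varphi\perp\theta_\tau H^2$. Hence that component lies in $\theta_\tau H^2\cap H^\infty=\theta_\tau H^\infty$.

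Thus $\bar R$ belongs to the set in \eqref{eq:main}. Letting $\gamma_2\downarrow\gamma$ completes the proof.
\end{proof}

Problem \eqref{eq:main} is convex, and in basic cases it can be solved explicitly.

\begin{cor}\label{cor:formula}
Consider the channel from $w$ to $e$, that is, $G=\iota$ and $F=[0\ \ I]$.
\begin{enumerate}
\item For every plant, $\gamma^\star(\tau)\ge\ee^\tau$. Hence no causal controller satisfies \eqref{eq:stab} with one finite $\kappa$ for all $w_0\in\bigcup_{\tau}\cW_\tau$.
\item Suppose that $q=1$, $C=I$, $D_w=0$, and $A$ has no eigenvalue on the unit circle. Let $a_i$ be the unstable eigenvalues of $A$, with multiplicity, and write
\[
\mathcal B(z)=\prod_i\frac{1-a_iz}{\bar a_i-z},\qquad \frac1{\mathcal B(z)\theta_\tau(z)}=\sum_{j\ge0}t_jz^j\quad\text{near }z=0 .
\]
Then
\begin{equation}\label{eq:toeplitz}
\gamma^\star(\tau)=\sigma_{\max}\begin{bmatrix}t_0&&\\ \vdots&\ddots&\\ t_d&\cdots&t_0\end{bmatrix}.
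\end{equation}
The same value is obtained for the input-uncertainty channel $Gv=(0,Bv,0)$, $F=[0\ \ I]$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $R$ be feasible in \eqref{eq:main}. Put $M_e=[0\ \ I]M$, so that $S_e=M_eS_R$ is the map $w\mapsto e$. Then $S_e=\theta_\tau Y$ with $Y\in H^\infty$, and $S_e(0)=I$ because $d\ge1$. Therefore $\|S_e\|=\|Y\|\ge\|Y(0)\|=\ee^\tau$. For this channel, \eqref{eq:stab} implies \eqref{eq:perf} with $\gamma=\kappa$. This proves item 1.

For item 2, choose $L=A$, so that $N=zB$. Here $B\ne0$ by Assumption~\ref{as:plant}, so $RN$ ranges over $z^{d+1}H^\infty$ as $R$ ranges over $z^dH^\infty$. The function
\[
M_e=\frac{\det(I-zA)}{\det(I-z(A+BK))}
\]
is $\mathcal B$ times an invertible element of $H^\infty$, and $M_e(0)=1$. Also $M_eX=1+O(z^{d+1})$, since $w(0)$ first appears in $y(1)$. The feasible maps $S_e$ are therefore exactly the functions
\[
S_e=\mathcal B\theta_\tau Y=1+O(z^{d+1}),\qquad Y\in H^\infty .
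\]
This condition prescribes the first $d+1$ coefficients of $Y$ to be $t_0,\dots,t_d$, and $\|S_e\|=\|Y\|$.

By the theorem of \citet{Sarason}, for an inner function $\vartheta$ the distance from $Y\in H^\infty$ to $\vartheta H^\infty$ equals the norm of multiplication by $Y$ compressed to $H^2\ominus\vartheta H^2$. Taking $\vartheta=z^{d+1}$ gives \eqref{eq:toeplitz}.

For the uncertainty channel, the closed-loop map is $S_e-1$. The feasible $S_e$ form a coset of $\vartheta H^\infty$ with $\vartheta=z^{d+1}\mathcal B\theta_\tau$, and $S_e(1-S_e)\in\vartheta H^\infty$. Compression is multiplicative, so the compression $\Pi$ of $S_e$ is idempotent. Neither $S_e$ nor $1-S_e$ lies in $\vartheta H^\infty$, so $\Pi\ne0,I$. Such idempotents satisfy $\|I-\Pi\|=\|\Pi\|$ \citep{Szyld}. Sarason's theorem now shows that the two optimal values agree.
\end{proof}

Item 1 shows that the weight $m!$ in \eqref{eq:class} is sharp. Replacing it by $(m!)^\alpha$ with $\alpha<1$ gives a class that contains every $\cW_\tau$, and no controller rejects that class with finite gain.

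The optimal value is that of an LTI problem. Nevertheless, a linear controller needs both time variation and unbounded memory to reject the class.

\begin{prop}\label{prop:necessary}
Consider a linear controller for which $\cT_R$ is stable, and let $\lambda=0$ and $p=n=0$.
\begin{enumerate}
\item If the controller is time-invariant, then for every $\tau>0$ some $w\in\cW_\tau$ gives $e\notin l_2$.
\item If the controller has a state of fixed finite dimension, with possibly time-varying matrices, then some polynomial $w$ gives $e(k)\not\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $S$ be the $(1,1)$ component of $w\mapsto e$. It is stable and has unit diagonal.

For item 1, let $\Delta^mw(0)=(-\mathrm i\tau/2)^m/m!$. The real and imaginary parts of $w$ belong to $\cW_\tau$. Its generating function is
\[
\hat w(z)=\frac1{1-z}\exp\Big(-\frac{\mathrm i\tau}2\frac z{1-z}\Big).
\]
If $Sw\in l_2$, then $S\hat w$ and $S$ are nonzero elements of $H^2$. Their log-moduli are then integrable on the circle, and so is $\log|\hat w|$. But $\log|\hat w(\ee^{\mathrm i\omega})|=\frac\tau4\cot\frac\omega2-\log|1-\ee^{\mathrm i\omega}|$ is not integrable.

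For item 2, let $m$ be the dimension of the closed-loop state, including the delay line. Apply the $m+1$ inputs $w(k)=\binom kj$, $m\le j\le2m$. Their outputs at times $k,\dots,k+m$ form a square matrix $S_kV_k+Z_k$. Here $S_k$ is the principal block of $S$ for these times and $V_k=\big(\binom{k+i}j\big)_{i,j}$, $0\le i\le m$. The term $Z_k$ is the contribution of the state at time $k$, so it has rank at most $m$.

The matrices $S_k^{-1}$ are uniformly bounded, since $S_k$ is unit triangular with bounded entries. Differencing the rows of $V_k$ is a fixed invertible operation, and it gives
\[
\Big(\tbinom k{j-i}\Big)_{i,j}=\operatorname{diag}(k^{m-i})\,W_k\operatorname{diag}(k^{j-m}),\qquad W_k\to\Big(\frac1{(j-i)!}\Big)_{i,j}.
\]
The limit is nonsingular, because $j!/(j-i)!$ is a monic polynomial of degree $i$ in $j$. Hence $\sigma_{\min}(S_kV_k)\ge c>0$ for large $k$. Testing on a unit vector in the kernel of $Z_k$ gives $\|S_kV_k+Z_k\|\ge c$. At least one of the outputs therefore fails to converge to zero.
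\end{proof}

\subsection{Robust design}

We say that a linear controller \emph{robustly rejects $\cW_\tau$ at level $\lambda$} if two conditions hold, with constants independent of the admissible sequence $\Omega$. First, the map $\nu\mapsto\zeta$ of \eqref{eq:plant} is stable. Second, \eqref{eq:bounds} holds when $p=n=0$.

\begin{teo}\label{th:robust}
Let Assumption~\ref{as:plant} hold, with $d\ge1$.
\begin{enumerate}
\item Suppose that a finite-dimensional LTI controller $\mathcal K_0$ exponentially stabilizes \eqref{eq:plant} at level $\lambda$, uniformly in $\Omega$. Suppose also that, for the nominal plant, it gives $\zeta(k)\to0$ for every constant $w$. Then there are $\tau_0,c>0$ with the following property. For each $\tau\in(0,\tau_0]$, a linear controller robustly rejects $\cW_\tau$ at the same level $\lambda$. For every $\Omega$, its closed-loop map $\nu\mapsto\zeta$ differs from that of $\mathcal K_0$ by at most $c\tau$ in norm.
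\item Let $Gv=(0,Ev,0)$ and $F=[F_A\ \ F_B]$, and let $\tau>0$ be arbitrary. If $\lambda\gamma^\star(\tau)<1$, then a linear controller robustly rejects $\cW_\tau$ at level $\lambda$.
\end{enumerate}
\end{teo}
\begin{proof}
With $G$ and $F$ as in item 2, put $\mathcal D_\Omega=\lambda G\Omega F$. The uncertain loop is $\zeta=\cT_R(\nu+\mathcal D_\Omega\zeta)$. The operator $\cT_R\mathcal D_\Omega$ is $1$-causal, so
\begin{equation}\label{eq:loop}
\zeta=\cT_{R,\Omega}\nu,\qquad \cT_{R,\Omega}=(I-\cT_R\mathcal D_\Omega)^{-1}\cT_R,\qquad \cT_{R,\Omega}\iota=(I-\cT_R\mathcal D_\Omega)^{-1}MS_R .
\end{equation}
It therefore suffices to find a stable $d$-causal $R$ such that $S_R$ is a $\tau$-annihilator and the inverse in \eqref{eq:loop} is bounded uniformly in $\Omega$.

For item 1, let $R_0$ be the parameter of $\mathcal K_0$. It is stable and rational by \eqref{eq:inverses}. Uniform exponential stability bounds $\cT_{R_0,\Omega}$ uniformly. It therefore also bounds
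\[
(I-\cT_{R_0}\mathcal D_\Omega)^{-1}=I+\cT_{R_0,\Omega}\mathcal D_\Omega .
\]
Rejection of constants gives $S_{R_0}(1)=0$, so $S_{R_0}=\nabla Y\in\mathcal I$ for some $Y\in H^\infty$. Since $|1-\ee^{-\tau s}|\le\tau|s|$ when $\operatorname{Re}s\ge0$, we have $\|\nabla(1-\theta_\tau)\|\le2\tau$. Lemma~\ref{lem:approx} thus gives a $\tau$-annihilator $\Sigma$ with
\[
\|S_{R_0}-\Sigma\|\le(2\|Y\|+1)\tau .
\]

For $\tau\le1$, apply Lemma~\ref{lem:correct} with the fixed predictor $\Psi$ constructed for $\tau=1$. We obtain $R$ such that $S_R$ is a $\tau$-annihilator and $\|\cT_R-\cT_{R_0}\|\le c\tau$. For small $\tau$, a Neumann series bounds $(I-\cT_R\mathcal D_\Omega)^{-1}$ uniformly in $\Omega$. It also gives $\|\cT_{R,\Omega}-\cT_{R_0,\Omega}\|\le c\tau$, with a larger constant.

For item 2, Theorem~\ref{th:main} gives $R$ such that $S_R$ is a $\tau$-annihilator and $\lambda\|F\cT_RG\|<1$. The uniform bound follows from
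\[
(I-\cT_R\mathcal D_\Omega)^{-1}=I+\lambda\cT_RG\Omega\,(I-\lambda F\cT_RG\Omega)^{-1}F .\qedhere
\]
\end{proof}

\begin{rem}
Item 1 does not depend on how robust stability of $\mathcal K_0$ was established. It applies to any uniformly exponentially stabilizing design of the form in \citet{Lima}, even one with $r=0$. The delay and the uncertainty level of that design are retained, and the restriction on the degree is removed. In item 2, Theorem~\ref{th:main} shows that no controller rejecting $\cW_\tau$ passes the small-gain test when $\lambda\gamma^\star(\tau)>1$. We do not claim that this test is necessary for real memoryless $\Omega(k)$.
\end{rem}

\section{Numerical examples}

The optimal gains below are evaluations of \eqref{eq:toeplitz}.

\subsection{Nominal system}

Consider $x(k+1)=u(k-1)+w(k)$ with $y=x$. Extrapolating $w$ from its last $r+1$ known values gives $e=(1-z)^{r+1}(1+(r+1)z)w$. The gain is at least $r2^{r+1}$, which is $320$ for $r=5$. A slower observer can lower this gain. By Proposition~\ref{prop:necessary}, it cannot remove the restriction on the degree.

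In comparison,
\[
\gamma^\star(\tau)=\ee^\tau\big(\tau+\sqrt{1+\tau^2}\big),\qquad \gamma^\star(0.1)\approx1.221 .
\]
One controller with gain below $1.23$ therefore rejects all polynomials and all signals $k^j\cosh(0.6\sqrt k)$.

\subsection{Time-varying uncertainties}

Consider $x(k+1)=ax(k)+(1+\lambda\Omega(k))(u(k-1)+w(k))$ with $y=x$ and $a>1$. For the uncertainty channel,
\[
\gamma^\star(\tau)=a\,\ee^\tau\big(h+\sqrt{1+h^2}\big),\qquad h=\tau+\tfrac12(a-a^{-1}).
\]
For $a=1.25$ and $\tau=0.05$, this is approximately $1.724$. By Theorem~\ref{th:robust}, all polynomials and all signals $k^j\cosh(0.4\sqrt k)$ can be rejected under arbitrarily fast gain variations with $\lambda=0.57$. As $\tau\to0$, the small-gain threshold tends to $a^{-2}=0.64$.

\section{Conclusions}

For input-delayed plants satisfying Assumption~\ref{as:plant}, rejecting the class $\cW_\tau$ costs exactly as much nominal $l_2$ gain as placing the inner factor $\theta_\tau$ in the sensitivity. Linear time-varying controllers approach this optimum, and nonlinear controllers cannot improve on it. For small $\tau$, a robust LTI design that rejects constants can be extended to the whole class at the same uncertainty level.

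The controllers use the entire measurement history. The results give $l_2$ convergence and $l_2$ bounds, but no exponential rates or peak bounds. Convergence rates and numerically reliable implementations of \eqref{eq:Theta} remain to be studied.

\begin{thebibliography}{99}
\bibitem[Abedor et~al.(1995)]{Abedor} Abedor, J., Nagpal, K., Khargonekar, P.~P., \& Poolla, K. (1995). Robust regulation in the presence of norm-bounded uncertainty. \emph{IEEE Trans. Automat. Control}, 40, 147--153.
\bibitem[Alves Lima et~al.(2021)]{Lima} Alves Lima, T., Viana, V.~V., Torrico, B.~C., Nogueira, F.~G., \& Madeira, D.~de~S. (2021). Newton-series-based observer-predictor control for disturbed input-delayed discrete-time systems. arXiv:2107.02004.
\bibitem[Artstein(1982)]{Artstein} Artstein, Z. (1982). Linear systems with delayed controls: A reduction. \emph{IEEE Trans. Automat. Control}, 27, 869--879.
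\bibitem[Arveson(1975)]{Arveson} Arveson, W. (1975). Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20, 208--233.
\bibitem[Castillo and Garc\'ia(2021)]{Castillo} Castillo, A., \& Garc\'ia, P. (2021). Predicting the future state of disturbed LTI systems: A solution based on high-order observers. \emph{Automatica}, 124.
\bibitem[Cevik and Schumacher(1995)]{Cevik} Cevik, M.~K.~K., \& Schumacher, J.~M. (1995). The regulator problem with robust stability. \emph{Automatica}, 31, 1393--1406.
\bibitem[Cichella and Marconi(2026)]{Cichella} Cichella, V., \& Marconi, L. (2026). Robust decoupled input filtering for internal model principle-based output regulation of polynomial exogenous signals. arXiv:2611.14715.
\bibitem[Demanet and Townsend(2016)]{Demanet} Demanet, L., \& Townsend, A. (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.
\bibitem[Dokuchaev(2011)]{Dokuchaev} Dokuchaev, N. (2011). Predictors for discrete time processes with energy decay on higher frequencies. arXiv:1112.1478.
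\bibitem[Hu et~al.(2025)]{Hu} Hu, X., Zhang, J., \& Wu, Z.-G. (2025). Predictor-based composite disturbance rejection control for discrete-time linear systems with input delay and disturbance. Journal article, September 2025.
\bibitem[Khargonekar and Poolla(1986)]{Khargonekar} Khargonekar, P.~P., \& Poolla, K. (1986). Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers. \emph{Systems Control Lett.}, 6, 303--308.
\bibitem[L\'echapp\'e et~al.(2015)]{Lechappe} L\'echapp\'e, V., Moulay, E., Plestan, F., Glumineau, A., \& Chriette, A. (2015). New predictive scheme for the control of LTI systems with input delay and unknown disturbances. \emph{Automatica}, 52, 179--184.
\bibitem[Manitius and Olbrot(1979)]{Manitius} Manitius, A., \& Olbrot, A. (1979). Finite spectrum assignment problem for systems with delays. \emph{IEEE Trans. Automat. Control}, 24, 541--552.
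\bibitem[Paunonen(2016)]{Paunonen} Paunonen, L. (2016). Robust controllers for regular linear systems with infinite-dimensional exosystems. arXiv:1604.01501.
\bibitem[Sanz et~al.(2016)]{Sanz} Sanz, R., Garc\'ia, P., \& Albertos, P. (2016). Enhanced disturbance rejection for a predictor-based control of LTI systems with input delay. \emph{Automatica}, 72, 205--208.
\bibitem[Sarason(1967)]{Sarason} Sarason, D. (1967). Generalized interpolation in $H^\infty$. \emph{Trans. Amer. Math. Soc.}, 127, 179--203.
\bibitem[Shamma and Dahleh(1991)]{Shamma} Shamma, J.~S., \& Dahleh, M.~A. (1991). Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. \emph{IEEE Trans. Automat. Control}, 36, 838--847.
\bibitem[Smith(1957)]{Smith} Smith, O.~J.~M. (1957). Closer control of loops with dead time. \emph{Chem. Eng. Progress}, 53, 217--219.
\bibitem[Suetin(1998)]{Suetin} Suetin, P.~K. (1998). \emph{Series of Faber Polynomials}. Gordon and Breach.
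\bibitem[Szyld(2006)]{Szyld} Szyld, D.~B. (2006). The many proofs of an identity on the norm of oblique projections. \emph{Numer. Algorithms}, 42, 309--323.
\bibitem[Wu and Wang(2021)]{Wu} Wu, A.-G., \& Wang, Y. (2021). Prediction schemes for disturbance attenuation of discrete-time linear systems with input-delay. \emph{Int. J. Robust Nonlinear Control}, 31, 772--786.
\bibitem[Youla et~al.(1976)]{Youla} Youla, D.~C., Jabr, H.~A., \& Bongiorno, J.~J. (1976). Modern Wiener--Hopf design of optimal controllers, Part II. \emph{IEEE Trans. Automat. Control}, 21, 319--338.
\bibitem[Zhao et~al.(2024)]{Zhao} Zhao, K., Zhang, J., Sun, Z., \& Chen, D. (2024). Stabilization of linear systems with time delay and disturbance: A new state prediction approach. \emph{IEEE Trans. Automat. Control}, 69, 2530--2536.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

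It suffices to treat scalar signals. Constants may depend on $\tau$ and $r$.

\emph{Sequences as functionals on polynomials.} For a real polynomial $f=\sum_jf_jt^j$, define
\[
\langle w,f\rangle=\sum_j(-1)^jj!\,\Delta^jw(0)f_j,\qquad
\|f\|_*^2=\int_0^\infty f(t)^2\ee^{-t}dt,\qquad
\|f\|_\circ^2=\sum_jf_j^2\tau^{2j}.
\]
The norm $\|f\|_\circ$ is the root mean square of $f$ on the circle $|t|=\tau$. By \eqref{eq:class},
\begin{equation}\label{eq:dual}
\sup_{\|w\|_\tau\le1}|\langle w,f\rangle|=\|f\|_\circ .
\end{equation}

The Laguerre polynomials $\cL_k(t)=\sum_j\binom kj(-t)^j/j!$ form an orthonormal basis of $L^2(\ee^{-t}dt)$. Newton's formula reads $\langle w,\cL_k\rangle=w(k)$. For a causal $Y$, define $Y^\T\cL_k=\sum_jY(k,j)\cL_j$. Then $\langle Yw,f\rangle=\langle w,Y^\T f\rangle$, and $\|Y\|$ equals the norm of $Y^\T$ on polynomials with respect to $\|\cdot\|_*$.

Let $\partial=d/dt$. The identity $\cL_k'=-\sum_{j<k}\cL_j$ says that $\partial=-(z\nabla^{-1})^\T$. Since $\theta_\tau=\ee^{-\tau}\exp(-2\tau z\nabla^{-1})$, we obtain
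\begin{equation}\label{eq:transposes}
\partial\nabla^\T=-z^\T,\qquad(\nabla^{-1})^\T=1-\partial,\qquad \theta_\tau^\T g=\ee^{-\tau}g(\cdot+2\tau).
\end{equation}

Let $J(t)=t+2\tau+\tau^2/t$. This function maps the circle $|t|=\tau$ onto $[0,4\tau]$, and it maps $[\tau,\infty)$ increasingly onto $[4\tau,\infty)$. Let $[\Phi]_+$ denote the polynomial part of a Laurent polynomial $\Phi$. Since $[J^m]_+=\sum_{j=0}^m\binom{2m}{m-j}\tau^{m-j}t^j$, definition \eqref{eq:Theta} means that
\begin{equation}\label{eq:faber}
\Theta_\tau^\T g=\ee^{-\tau}[g\circ J]_+ .
\end{equation}
Up to normalization, this is the inverse Faber transform of $[0,4\tau]$.

\emph{Two estimates.} The first is the one-dimensional Sobolev inequality
\begin{equation}\label{eq:sobolev}
\max_{[0,a]}|g|\le c_a(\|g\|_*+\|g'\|_*).
\end{equation}
The second holds for every real Laurent polynomial $\Phi=\sum_jb_j(t/\tau)^j$:
\begin{equation}\label{eq:laurent}
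\big\|[\Phi]_+-\mathbf 1_{[\tau,\infty)}\Phi\big\|_*\le\sqrt{\pi\tau}\,\max_{|t|=\tau}|\Phi(t)| .
\end{equation}
To prove it, drop the weight $\ee^{-t}$. Substitute $x=t/\tau$ on $[0,\tau]$ and $x=\tau/t$ on $[\tau,\infty)$. The square of the left side is then at most
\[
\tau\int_0^1\Big(\sum_{j\ge0}b_jx^j\Big)^2dx+\tau\int_0^1\Big(\sum_{j\ge1}b_{-j}x^{j-1}\Big)^2dx\le\pi\tau\sum_jb_j^2 ,
\]
by Hilbert's inequality. Parseval's identity gives \eqref{eq:laurent}.

\emph{Item 1.} Put $g=\nabla^\T f$. By \eqref{eq:transposes}, $\|g\|_*\le2\|f\|_*$ and $\|g'\|_*\le\|f\|_*$. Equations \eqref{eq:dual}, \eqref{eq:faber} and \eqref{eq:sobolev} give
\[
|\langle\nabla\Theta_\tau w,f\rangle|\le\|w\|_\tau\,\|[g\circ J]_+\|_\circ\le\|w\|_\tau\max_{[0,4\tau]}|g|\le c\|w\|_\tau\|f\|_* .
\]
Hence $\|\nabla\Theta_\tau w\|_{l_2}\le c\|w\|_\tau$.

\emph{Item 2.} With the same $g$, we have $\ee^\tau\mathcal C^\T f=[g\circ J]_+-g(\cdot+2\tau)$. For $t\ge a\ge\tau$,
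\[
|g(J(t))-g(t+2\tau)|^2\le\frac{\tau^2}a\int_0^{\tau^2/a}g'(t+2\tau+x)^2dx .
\]
After multiplication by $\ee^{-t}$, the integral of the right side over $t\ge a$ is at most $(\tau^2/a)^2\ee^{3\tau}\|g'\|_*^2$. For $t\le a$, the functions $\mathbf 1_{[\tau,\infty)}g\circ J$ and $g(\cdot+2\tau)$ are bounded by $\max_{[0,a+3\tau]}|g|$. Together with \eqref{eq:laurent}, this yields
\begin{equation}\label{eq:compact}
\|\mathcal C^\T f\|_*\le c\max_{[0,a+3\tau]}|g|+\frac ca\|f\|_* ,
\end{equation}
with $c$ independent of $a$. By \eqref{eq:sobolev}, $\mathcal C$ is stable.

Now take any polynomials $f_k$ with $\|f_k\|_*\le1$ and $f_k\perp\cL_0,\dots,\cL_k$. Then $g_k=\nabla^\T f_k$ converges weakly to zero. On each bounded interval, the $g_k$ are uniformly bounded and equicontinuous, since $\|g_k\|_*\le2$ and $\|g_k'\|_*\le1$. By the Arzel\`a--Ascoli theorem, they converge to zero uniformly there. Thus \eqref{eq:compact} gives $\limsup_k\|\mathcal C^\T f_k\|_*\le c/a$ for every $a\ge\tau$. This proves that $\|(I-P_k)\mathcal C\|\to0$.

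\emph{Item 3.} Put $g=(\nabla^\T)^{r+1}f$. By \eqref{eq:transposes}, $\|g^{(i)}\|_*\le2^{r+1}\|f\|_*$ for $i\le r+1$. We must bound $(1-\partial)^r[g\circ J]_+$ in terms of $\|f\|_*$.

Differentiation commutes with $[\,\cdot\,]_+$. Hence, for $l\le r$,
\[
\partial^l[g\circ J]_+=[\Phi]_+,\qquad \Phi=\sum_{i\le l}(g^{(i)}\circ J)\,p_{l,i},
\]
where the $p_{l,i}$ are fixed polynomials in $1/t$. They are bounded on $|t|\ge\tau$. By \eqref{eq:sobolev}, $|\Phi|\le c\|f\|_*$ on the circle $|t|=\tau$ and on $[\tau,2\tau]$.

For $t\ge2\tau$, we have $J'(t)\ge3/4$ and $J(t)\le t+3\tau$. A change of variable therefore gives $\|\mathbf 1_{[2\tau,\infty)}\,g^{(i)}\circ J\|_*\le c\|g^{(i)}\|_*$. Now \eqref{eq:laurent} yields $\|[\Phi]_+\|_*\le c\|f\|_*$, as required. \hfill$\square$

\section{Proof of Lemma~\ref{lem:rows}}\label{app:rows}

We keep the notation of Appendix~\ref{app:filter}. Let $f_k=S^\T\cL_k$, a polynomial of degree at most $k$. Stability gives $\|f_k\|_*\le\|S\|$. Since $|\langle w,f_k\rangle|=|(Sw)(k)|\le c\|w\|_\tau$, equation \eqref{eq:dual} gives $\|f_k\|_\circ\le c$. In particular, $|f_k(0)|\le c$.

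A Laurent polynomial that is invariant under $t\mapsto\tau^2/t$ is a polynomial in $J$. Hence there is a polynomial $g_k$ of degree at most $k$ with
\begin{equation}\label{eq:inverse}
g_k(J(t))=f_k(t)+f_k(\tau^2/t)-f_k(0).
\end{equation}
Taking polynomial parts gives $f_k=\ee^\tau\Theta_\tau^\T g_k$.

We claim that $\|g_k\|_*$ is bounded. On the circle, $J(\tau\ee^{\mathrm i\omega})=2\tau+2\tau\cos\omega$. Thus \eqref{eq:inverse} gives $\int_0^{4\tau}g_k^2\le c\|f_k\|_\circ^2$. For $t\ge\tau$, we have $0\le J'(t)\le1$ and $J(t)\ge t$, so
\[
\int_{4\tau}^\infty g_k(x)^2\ee^{-x}dx\le3\int_\tau^\infty\big(f_k(t)^2+f_k(\tau^2/t)^2+f_k(0)^2\big)\ee^{-t}dt .
\]
The first and third terms are bounded. The integral of the second equals
\[
\int_0^\tau f_k(x)^2\,\tau^2x^{-2}\ee^{-\tau^2/x}dx\le c\|f_k\|_*^2 .
\]
This proves the claim.

Write $\ee^\tau g_k=\sum_{j=0}^kh_{k,j}\cL_{k-j}$. By the claim, the functions $h_k(z)=\sum_jh_{k,j}z^j$ are bounded in $H^2$. Comparing the coefficients of $\cL_{k-i}$ in $f_k=\ee^\tau\Theta_\tau^\T g_k$ gives
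\begin{equation}\label{eq:coeff}
S(k,k-i)=\sum_{j=0}^ih_{k,j}\,\Theta_\tau(k-j,k-i).
\end{equation}

Since $\Theta_\tau-\theta_\tau=\nabla^{-1}\mathcal C$, its entry $(k+l,k)$ equals $\sum_{m=0}^l\mathcal C(k+m,k)$. For fixed $l$, this tends to zero as $k\to\infty$, by item 2 of Lemma~\ref{lem:filter}. Hence $\Theta_\tau(k-j,k-i)$ tends to the coefficient of $z^{i-j}$ in $\theta_\tau$.

Suppose that $s_k$ converges weakly to $s$ along a subsequence. Pass to a further subsequence along which $h_k$ converges weakly to some $h\in H^2$. Taking the limit in \eqref{eq:coeff} for each fixed $i$ gives $s=\theta_\tau h$. \hfill$\square$

\end{document}
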